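# A SHORT PROOF OF THE SMALL-BALL APPROXIMATION TO THE DENSITY OF A RANDOM FUNCTION

Claude

*Autonomous unpublished manuscript*

The surrogate density of Delaigle and Hall (2010) rests on an approximation to small-ball probabilities. It applies when the principal component scores are independent, their densities admit uniform second-order expansions at the centre of the ball, the scores of the centre are bounded, and the eigenvalues decrease at least exponentially fast. We give a short proof under the original assumptions. The densities enter through a single inequality in one variable, which compares each score with the weights $\exp(\pm Bw^2)$ on all centred intervals. The theorem then follows from Fubini's theorem and Jensen's inequality. The argument also gives a constant that does not depend on scale and, for superexponential eigenvalues, an explicit dimension determined by the radius and the eigenvalues alone.

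**1. Introduction.** In functional data analysis, small-ball probabilities do much of the work that densities do in finite dimensions; see, for example, Gasser, Hall and Presnell (1998) and Ferraty and Vieu (2006). Delaigle and Hall (2010), abbreviated below to DH, made the connection precise. Suppose that the principal component scores are independent and suitably regular, and that the eigenvalues decrease at least exponentially fast. DH showed that the probability of a small ball is then, to first order on a logarithmic scale, the volume of an $r$-dimensional ellipsoid multiplied by the first $r$ score densities. Here $r$ grows as the radius shrinks. Surrogate densities of this type have since been used for clustering and classification by Jacques and Preda (2014) and Bongiorno and Goia (2016).

In this paper we reprove that result, which is Theorem 4.2 of DH, together with their Theorem 4.1, on which it depends. The original proof expands the logarithm of an $r$-variate density, develops the exponential of the linear term in a power series, and bounds moments of every order over an ellipsoid. It ends with an argument along subsequences. We need none of these steps. An ellipsoid in standard position meets each line parallel to an axis in a centred interval, so it is enough to bound the probabilities of such intervals. For these we obtain bounds that hold at every length and that multiply across coordinates with no loss depending on dimension.

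The closest later work known to us is that of Bongiorno and Goia (2017), continued by Aubin, Bongiorno and Goia (2022). Bongiorno and Goia allow dependent scores, which we do not, and their bounds feature the same two eigenvalue ratios as ours. However, they assume that the joint density of the first $r$ scores is strictly positive, with second derivatives bounded relative to its value uniformly in $r$. Control in growing dimension is thus part of their hypotheses, and those hypotheses do not follow from the marginal conditions of DH. There is also a large literature on small deviations of weighted sums of independent and identically distributed variables, including Aurzada (2008), Borovkov and Ruzankin (2008) and Rozovsky (2015). In our setting the summands need not have a common law.

Section 2 summarises the approximation. Section 3 gives the assumptions and theorems, and relates them to earlier arguments. Complete proofs are in Section 4.

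## 2. Main results and their implications.

2.1. *Principal component representation.* Let $X$ be a centred, square-integrable random function on a compact interval. Suppose that its covariance operator has eigenvalues $\theta_1\ge\theta_2\ge\cdots>0$, and that the eigenfunctions $\psi_j$ form an orthonormal basis. For a fixed square-integrable function $x$, write

$$X=\sum_{j\ge1}\theta_j^{1/2}X_j\psi_j,\qquad x=\sum_{j\ge1}\theta_j^{1/2}x_j\psi_j .$$

Throughout, the scores $X_j$ are independent, with densities $f_j$. Put $W_j=X_j-x_j$. The probability of the $L_2$ ball with centre $x$ and radius $h$ is

$$p(h)=P(\|X-x\|\le h)=P\Big(\sum_{j\ge1}\theta_jW_j^2\le h^2\Big).$$

2.2. *The density approximation.* Let $v_r=\pi^{r/2}/\Gamma(r/2+1)$ be the volume of the unit ball in $\mathbb R^r$, and define

$$V_r(h)=v_rh^r\prod_{j=1}^r\theta_j^{-1/2}f_j(x_j).$$

Under the conditions of Section 3.1, for eigenvalues satisfying the exponential condition (3.5), and for a suitable $r=r(h)\to\infty$, we have

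$$p(h)=V_r(h)\exp\{o(r)\}\qquad\text{as }h\to0. \tag{2.1}$$

The centre $x$ enters $V_r(h)$ only through $r^{-1}\sum_{j\le r}\log f_j(x_j)$, which is the log-density of DH.

There are two errors in (2.1). Treating the first $r$ densities as constant changes $\log p(h)$ by $O(h^2/\theta_r)$. Discarding the other coordinates changes it by $O(r\theta_{r+1}/h^2)$, provided that $\theta_{r+1}/h^2$ is small. Each choice of $r$ below is a way of making both errors small relative to $r$.

## 3. Theoretical results leading to (2.1).

3.1. *Assumptions.* Let $g_j(w)=f_j(x_j+w)$ be the density of $W_j$. We impose conditions (4.1)–(4.3) of DH. The first two are that, for a finite constant $M$,

$$E(W_j^2)\le M\quad\text{for all }j, \tag{3.1}$$

$$\sum_{j\ge1}\theta_j<\infty. \tag{3.2}$$

The third is that each $g_j$ is positive and differentiable at the origin, that the numbers $\rho_j=g_j'(0)/g_j(0)$ are bounded, and that for every $\lambda>0$ there is a finite $A(\lambda)>0$ with

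$$\Big|\frac{g_j(w)}{g_j(0)}-1-\rho_jw\Big|\le A(\lambda)\,w^2\qquad\text{for all }j\text{ and }|w|\le\lambda. \tag{3.3}$$

3.2. *Approximation of the small-ball probability.* Given $h>0$ and an integer $r\ge1$, let $S=h^{-2}\sum_{j>r}\theta_jW_j^2$ have distribution function $G$. With $y_+=\max(y,0)$, put

$$q(h)=V_r(h)\int_0^1(1-t)^{r/2}\,dG(t)=V_r(h)\,E\{(1-S)_+^{r/2}\}.$$

The first theorem contains Theorem 4.1 of DH, with their function $B(\lambda)$ replaced by a constant.

THEOREM 3.1. *Assume* (3.1)–(3.3). *There is a constant $B>0$, depending only on $M$ and the function $A$, such that for all $h>0$ and $r\ge1$,*

$$\exp(-Bh^2/\theta_r)\,q(h)\le p(h)\le\exp(Bh^2/\theta_r)\,q(h). \tag{3.4}$$

*In particular, if $h^2/\theta_r\le\lambda^2$ then $p(h)=\exp(\omega\lambda^2)\,q(h)$, where $|\omega|\le B$.*

Following DH, call the eigenvalue sequence *exponential* if

$$C=\sup_{k\ge1}\,\theta_k^{-1}\sum_{j\ge k}\theta_j<\infty, \tag{3.5}$$

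and *superexponential* if $\theta_{k+1}/\theta_k\to0$. A superexponential sequence is exponential, because $\theta_{k+1}\le\theta_k/2$ for all large $k$.

We use their two rules for choosing the dimension when $h$ is small. In the exponential case, for a given $\lambda>0$,

$$r=\max\{j:h^2\le\lambda^2\theta_j\}. \tag{3.6}$$

In the superexponential case,

$$r=\begin{cases}\text{the least }s\text{ with }|\log(h^2/\theta_s)|\le c_s,&\text{if there is one,}\\ \text{the }s\text{ with }\theta_{s+1}<h^2<\theta_s,&\text{otherwise.}\end{cases} \tag{3.7}$$

DH assert that this rule works for some positive sequence $c_s\to\infty$. We show that one may take

$$c_s=1+\tfrac12\log\min(s,\ \theta_s/\theta_{s+1}). \tag{3.8}$$

The second theorem is Theorem 4.2 of DH, with this choice of $c_s$ and with an explicit remainder in the exponential case.

THEOREM 3.2. *Assume* (3.1)–(3.3), *and define $\delta_1$ and $\delta_2$ by*

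$$\begin{aligned}p(h)&=V_r(h)\exp(r\delta_1)\\ &=\exp\Big[\tfrac12r\{\log(2\pi eh^2)-\log r+\delta_2\}+\sum_{j=1}^r\{\log f_j(x_j)-\tfrac12\log\theta_j\}\Big].\end{aligned} \tag{3.9}$$

(i) *Suppose that the eigenvalues are exponential and $r$ is given by* (3.6). *Then $r\to\infty$ as $h\to0$ for each fixed $\lambda$, and*

$$|\delta_1|\le B\lambda^2r^{-1}+MC\lambda^{-2}\qquad\text{whenever }r\ge2\text{ and }\lambda^2\ge2MC. \tag{3.10}$$

*Moreover, $\lim_{\lambda\to\infty}\limsup_{h\to0}|\delta_i|=0$ for $i=1,2$.*

(ii) *Suppose that the eigenvalues are superexponential and $r$ is given by* (3.7) *and* (3.8). *Then $r\to\infty$, $\delta_1\to0$ and $\delta_2\to0$ as $h\to0$.*

3.3. *Further implications, and relation to earlier arguments.* The rules (3.6)–(3.8) involve neither $x$ nor the densities $f_j$. The bounds in Section 4 therefore hold uniformly, with a common dimension, over all centres and score distributions that satisfy (3.1) and (3.3) with the same $M$ and $A$.

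The second limit in part (i) can be avoided by a different choice of dimension. Under (3.1)–(3.3) and (3.5), take $r=\max\{j:h^2\le j^{1/2}\theta_j\}$. Then $r\to\infty$ as $h\to0$ and, for all sufficiently small $h$,

$$|\log p(h)-\log V_r(h)|\le(B+MC)\,r^{1/2}. \tag{3.11}$$

This gives (2.1) for every exponential sequence. It is proved in Section 4.3.

Condition (3.3) allows $g_j$ to vanish at points of $[-\lambda,\lambda]$. That happens for large $\lambda$ if, say, $x=0$ and the scores share a smooth, compactly supported density that is positive at the origin. The logarithmic expansion at (6.3) of DH is then unavailable. Our proof covers this case without special treatment, since it bounds probabilities of intervals rather than values of densities.

Several ingredients are borrowed. From DH we retain the conditioning on $S$, the use of symmetry to remove linear terms, and the elementary bounds on $\sum_{j\le r}w_j^2$ and $E(S)$. Bongiorno and Goia (2017) also bound $E\{(1-S)_+^{r/2}\}$ explicitly in terms of the tail sum of the eigenvalues. Comparing distributions by the mass they give to centred intervals is the peakedness ordering of Birnbaum (1948). Replacing one factor at a time is the standard way to show that stochastic order survives convolution; see Shaked and Shanthikumar (2007, Chapter 1) for that property. What we add is the global comparison (4.1), which lets this device replace the multivariate analysis. Since it yields a constant $B$ that is free of $\lambda$, the rules for $r$ can then be checked by substitution.

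## 4. Technical arguments.

We use twice the fact that $e^{-2y}\le1-y$ for $0\le y\le\frac12$.

4.1. *Proof of Theorem 3.1.* Put $H_j(u)=P(|W_j|\le u)/\{2g_j(0)\}$. We first find $B$ such that

$$\int_0^ue^{-Bw^2}\,dw\le H_j(u)\le\int_0^ue^{Bw^2}\,dw\qquad\text{for all }j\text{ and all }u\ge0. \tag{4.1}$$

Let $L=(2M)^{1/2}$, $K=A(L)$ and $a=\min\{L,(2K)^{-1/2}\}$. We have $H_j(u)=\int_0^u\bar g_j$, where $\bar g_j(w)=\{g_j(w)+g_j(-w)\}/\{2g_j(0)\}$. The linear term in (3.3) cancels from $\bar g_j$, so

$$1-Kw^2\le\bar g_j(w)\le1+Kw^2\qquad\text{for }0\le w\le L.$$

Since $Kw^2\le\frac12$ on $[0,a]$, this gives (4.1) for $u\le a$ and any $B\ge2K$. For $u>a$,

$$a/2\le H_j(u)\le2H_j(L)\le2L(1+KL^2),$$

because $\bar g_j\ge\frac12$ on $[0,a]$ and, by Markov's inequality, $P(|W_j|\le L)\ge\frac12$. Hence (4.1) holds for $u>a$ as well, once $B\ge2K$ is so large that

$$\int_0^\infty e^{-Bw^2}\,dw\le a/2\qquad\text{and}\qquad\int_0^ae^{Bw^2}\,dw\ge2L(1+KL^2).$$

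Now let $\mathcal E$ be the random ellipsoid $\{w\in\mathbb R^r:\sum_{j\le r}\theta_jw_j^2\le(1-S)h^2\}$, which is empty if $S>1$. As $S,W_1,\ldots,W_r$ are independent,

$$p(h)=E\int_{\mathcal E}\,\prod_{j=1}^rg_j(w_j)\,dw .$$

If all coordinates but $w_j$ are held fixed, the range of $w_j$ in $\mathcal E$ is either empty or an interval $[-u,u]$. By Fubini's theorem and (4.1), replacing the factor $g_j(w_j)$ by $g_j(0)\exp(Bw_j^2)$ cannot decrease the integral, whatever nonnegative functions of the other coordinates multiply it. Making this replacement for $j=1,\ldots,r$ in turn, we obtain

$$p(h)\le\Big\{\prod_{j=1}^rg_j(0)\Big\}\,E\int_{\mathcal E}\exp\Big(B\sum_{j=1}^rw_j^2\Big)\,dw .$$

In the same way, the reverse inequality holds with $-B$ in place of $B$. On $\mathcal E$ we have $\sum_{j\le r}w_j^2\le h^2/\theta_r$, and the volume of $\mathcal E$ is $v_rh^r(1-S)_+^{r/2}\prod_{j\le r}\theta_j^{-1/2}$. Since $g_j(0)=f_j(x_j)$, this proves (3.4). $\square$

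4.2. *Proof of Theorem 3.2.* Put $\mu=MC\theta_{r+1}/h^2$, so that $E(S)\le\mu$ by (3.1) and (3.5). If $r\ge2$, the function $t\mapsto(1-t)_+^{r/2}$ is convex and nonincreasing. If also $\mu\le\frac12$, Jensen's inequality gives

$$1\ge E\{(1-S)_+^{r/2}\}\ge(1-\mu)^{r/2}\ge e^{-r\mu}.$$

Together with (3.4), this shows that

$$|\delta_1|\le B\,\frac{h^2}{r\theta_r}+MC\,\frac{\theta_{r+1}}{h^2}, \tag{4.2}$$

provided that $r\ge2$ and the last term is at most $\frac12$. Stirling's formula gives $\log v_r=\frac12r\log(2\pi e/r)+O(\log r)$, so $\delta_2=2\delta_1+O(r^{-1}\log r)$. It therefore suffices to show that $r\to\infty$ and to treat $\delta_1$.

In case (i), $\lambda^2\theta_{r+1}<h^2\le\lambda^2\theta_r$. Thus $r\to\infty$ as $h\to0$, and (4.2) yields (3.10). Letting $h\to0$ and then $\lambda\to\infty$ completes this case.

In case (ii), if the first line of (3.7) applies then, by (3.8),

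$$\frac{h^2}{\theta_r}\le e^{c_r}\le e\,r^{1/2},\qquad\frac{\theta_{r+1}}{h^2}\le e^{c_r}\frac{\theta_{r+1}}{\theta_r}\le e\Big(\frac{\theta_{r+1}}{\theta_r}\Big)^{1/2}.$$

If the second line applies, then $\log(h^2/\theta_{r+1})$ is positive and so must exceed $c_{r+1}$, whence

$$\frac{h^2}{\theta_r}<1,\qquad\frac{\theta_{r+1}}{h^2}<e^{-c_{r+1}}.$$

In either event $h^2\ge e^{-c_r}\theta_{r+1}$, which forces $r\to\infty$ as $h\to0$. The displayed bounds then show that both terms on the right-hand side of (4.2) converge to zero. $\square$

4.3. *Proof of (3.11).* The maximum defining $r$ exists when $h^2\le\theta_1$, because $j\theta_j\le\sum_k\theta_k$ implies that $j^{1/2}\theta_j\to0$. It satisfies $r^{1/2}\theta_{r+1}<h^2\le r^{1/2}\theta_r$. Hence $r\to\infty$ as $h\to0$, and for small $h$ inequality (4.2) gives $|\delta_1|\le(B+MC)\,r^{-1/2}$. $\square$

## REFERENCES

Aubin, J.-B., Bongiorno, E. G. and Goia, A. (2022). The correction term in a small-ball probability factorization for random curves. *J. Multivariate Anal.* **189**.

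Aurzada, F. (2008). A short note on small deviations of sequences of i.i.d. random variables with exponentially decreasing weights. *Statist. Probab. Lett.* **78**. arXiv:0711.2576.

Birnbaum, Z. W. (1948). On random variables with comparable peakedness. *Ann. Math. Statist.* **19** 76–81.

Bongiorno, E. G. and Goia, A. (2016). Classification methods for Hilbert data based on surrogate density. *Comput. Statist. Data Anal.* **99** 204–222. arXiv:1506.03571.

Bongiorno, E. G. and Goia, A. (2017). Some insights about the small ball probability factorization for Hilbert random elements. *Statist. Sinica* **27** 1949–1965, with published corrections. arXiv:1501.04308.

Borovkov, A. A. and Ruzankin, P. S. (2008). Small deviations of series of independent positive random variables with weights close to exponential. *Mat. Tr.* **11**(1) 49–67.

Delaigle, A. and Hall, P. (2010). Defining probability density for a distribution of random functions. *Ann. Statist.* **38** 1171–1193. arXiv:1002.4931.

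Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis.* Springer, New York.

Gasser, T., Hall, P. and Presnell, B. (1998). Nonparametric estimation of the mode of a distribution of random curves. *J. R. Stat. Soc. Ser. B* **60** 681–691.

Jacques, J. and Preda, C. (2014). Model-based clustering for multivariate functional data. *Comput. Statist. Data Anal.* **71** 92–106.

Rozovsky, L. V. (2015). Small deviation probabilities of weighted sums with fast decreasing weights. *Probab. Math. Statist.* **35** 161–178.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders.* Springer, New York.
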